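\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}

\title{Neutral directions of splay states in finite pulse-coupled networks of quadratic integrate-and-fire neurons: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splay states are considered in fully coupled networks of $N\ge3$ identical quadratic integrate-and-fire neurons. For non-overlapping step pulses, Dipoppa, Krupa, Torcini and Gutkin showed that a Lyapunov stable splay state has at least $N-2$ Floquet multipliers on the unit circle. We give a short proof that uses neither a reduction of the dynamics nor constants of motion. Between two spikes of one neuron, all the other potentials undergo the same affine map, and it suffices to differentiate this statement. The proof shows that at least $N-2$ multipliers are equal to $1$, with no stability assumption. It also covers $\delta$-pulses, and overlapping step pulses provided that no pulse ends exactly at a spike. As a complement, we compute the two remaining multipliers for non-overlapping step pulses and for $\delta$-pulses.
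\end{abstract}

\section{Introduction}

A periodic solution of a dissipative system usually has a single neutral direction, the one along the orbit. Globally coupled networks of identical elements can have many more. The best known examples are \emph{splay states}, in which all elements trace the same cycle at equally spaced delays. For phase oscillators with sinusoidal coupling, Watanabe and Strogatz \cite{WS} explained this degeneracy by a change of variables that leaves only three of them in motion. Goebel \cite{Goebel} related their transformation to fractional linear maps. Marvel, Mirollo and Strogatz \cite{MMS} showed that the oscillators move by the M\"obius group and identified the constants of motion as cross ratios. For pulse-coupled neurons with other velocity fields, see \cite{OPT}.

In this paper we consider the network of excitable quadratic integrate-and-fire (QIF) neurons studied by Dipoppa, Krupa, Torcini and Gutkin \cite{DKTG}. Their main rigorous result, the proposition in their Appendix C, concerns step pulses that do not overlap. It states that a Lyapunov stable splay state has at least $N-2$ Floquet multipliers on the unit circle. Their proof passes to the Watanabe--Strogatz variables and bounds a family of perturbations from below, uniformly in time. It then uses stability to turn the absence of decay into multipliers of modulus one. The case of overlapping pulses is left open there.

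The shortest route we know from the literature goes through \cite{MMS}. One shows that the flow acts by M\"obius maps, deduces that cross ratios are conserved, selects $N-3$ of them with independent differentials, and applies the classical theorem that each such first integral contributes a unit multiplier.

Here we keep only the first of these steps, in its textbook form: a Riccati equation is the quotient of a $2\times2$ linear system. If the network is observed at the spikes of one neuron, the matrix of that system is triangular, so the potentials are only rescaled and shifted. The product rule then finishes the proof. We obtain at least $N-2$ multipliers \emph{equal to} $1$, for stable and unstable splay states alike. Overlapping step pulses are included, as long as no pulse ends exactly at a spike, and so are $\delta$-pulses.

The underlying geometry is that of \cite{Goebel,MMS}; see \cite{CM} for general Riccati arrays, including QIF neurons. Closest to our affine map is the observation of Ha, Kim, Park and Ryoo \cite{HKPR} that identical Kuramoto oscillators obey a common affine equation after stereographic projection from one of them. For QIF neurons no projection has to be made, because a firing neuron already sits at infinity. Our contribution is to read the multipliers directly from this fact.

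The paper is organized as follows. The model is presented in \S2 and its return map in \S3. The theorem and its proof are in \S4. The remaining multipliers are discussed in \S5 and the nearby periodic solutions in \S6; neither section is needed for the theorem. We conclude in \S7, and \S A contains the calculation for \S5.

\section{Model and Dynamical Regimes}

With time measured in units of the membrane time constant, the potentials obey
\begin{equation}\label{qif}
\dot v_j=v_j^2-1+I(t),\qquad j=1,\dots,N .
\end{equation}
A neuron fires when it reaches $+\infty$, and it restarts from $-\infty$. If $t_n$ are the firing times of the network, the common current is
\[
I(t)=J\,\#\{n:\ t_n\le t<t_n+T_s\}
\qquad\text{or}\qquad
I(t)=J_\delta\sum_n\delta(t-t_n),
\]
with $J,T_s,J_\delta>0$. We speak of \emph{step pulses} and \emph{$\delta$-pulses}, respectively. A $\delta$-pulse adds $J_\delta$ to every finite potential. In the phases $\theta_j=2\arctan v_j$, equation \eqref{qif} reads
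\begin{equation}\label{theta}
\dot\theta_j=I+(I-2)\cos\theta_j ,
\end{equation}
and a spike is a passage through $\theta_j=\pi$.

In a \emph{splay state} the neurons fire one at a time, in the cyclic order $1,\dots,N$, at intervals $T$, and $v_j(t+T)=v_{j-1}(t)$ with indices modulo $N$. The period is $NT$. For step pulses we assume throughout that no pulse ends exactly at a spike, that is,
\begin{equation}\label{M}
MT<T_s<(M+1)T\qquad\text{for some integer } M\ge0 .
\end{equation}
Thus $M$ pulses are active just before each spike. For $\delta$-pulses we set $M=0$.

Step pulses with $M=0$ are the setting of \cite[Appendix C]{DKTG}. There the end of a pulse is specified by the phase of the neuron that emitted it. This describes the same system, since that neuron always starts from $-\pi$ and receives the current $J$ for a time $T_s$.

\section{Event-driven map}

When neuron $N$ fires, and before its pulse acts, the state of the network is
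\[
z=(x,\sigma)\in\mathbb R^{N-1}\times\mathbb R^{M}.
\]
Here $x=(v_1,\dots,v_{N-1})$, and $\sigma$ lists the ages of the active pulses; it is absent if $M=0$. Let $P(z)=(x',\sigma')$ be the state at the next spike of neuron $N$. The splay state is a fixed point $\tilde z=(\tilde x,\tilde\sigma)$ of $P$. Its potentials are distinct, since two neurons with equal potentials would fire together.

The map $P$ is smooth near $\tilde z$. Indeed, one period contains finitely many events, which occur at distinct times by \eqref{M}. Between events \eqref{theta} is smooth. Spikes are transversal crossings, because $\dot\theta_j=2$ at $\theta_j=\pi$ for every value of $I$. A step pulse ends a fixed time after a spike, and a $\delta$-pulse acts as a smooth map of the circle.

The \emph{Floquet multipliers} are the $N+M$ eigenvalues of $D\Phi$, where $\Phi$ advances the phases and ages by the time $NT$, starting just before the spike of neuron $N$. As usual, they are the eigenvalues of $DP(\tilde z)$ together with one extra $1$. To see this, let $Q$ follow the flow up to that spike. Then $Q\circ\Phi=P\circ Q$, and $DQ$ is onto, with kernel spanned by the velocity of the orbit, which $D\Phi$ fixes.

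\section{Linear Stability Analysis}

\begin{theorem}\label{main}
Consider a splay state of $N\ge3$ neurons, coupled by step pulses satisfying \eqref{M} or by $\delta$-pulses. Then $DP(\tilde z)$ fixes every vector in a subspace of dimension $N-3$. Hence at least $N-2$ Floquet multipliers, counted with algebraic multiplicity, are equal to $1$.
\end{theorem}

For step pulses with $M=0$ this contains the proposition of \cite{DKTG}, which is vacuous for $N=2$.

\begin{proof}
Fix $z$ near $\tilde z$, and let $I(t)$ be the current along its trajectory. If $(p,q)\neq(0,0)$ solves
\begin{equation}\label{lin}
\dot p=(I(t)-1)\,q,\qquad \dot q=-p ,
\end{equation}
then $v=p/q$ solves \eqref{qif}. At a zero of $q$ it passes from $+\infty$ to $-\infty$, as the reset requires. A $\delta$-pulse acts by $(p,q)\mapsto(p+J_\delta q,q)$.

All neurons receive the same current. So a single invertible matrix $A$ carries their vectors $(p,q)$ from one spike of neuron $N$ to the next. Neuron $N$ has $q=0$ at both times, so $A_{21}=0$ and $x_j'=(A_{11}x_j+A_{12})/A_{22}$. Writing $\one=(1,\dots,1)$, we have found that
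\begin{equation}\label{affine}
x'=a(z)\,x+b(z)\,\one
\end{equation}
for two scalars $a(z)$ and $b(z)$.

Since $\tilde x_1\ne\tilde x_2$, the first two components of \eqref{affine} determine $a$ and $b$. They are therefore smooth near $\tilde z$, with $a(\tilde z)=1$. Differentiating at $\tilde z$ gives
\begin{equation}\label{tangent}
\delta x'=\delta x+\delta a\;\tilde x+\delta b\;\one .
\end{equation}
Thus $DP(\tilde z)$ fixes every perturbation for which $\delta a=\delta b=0$ and $\delta\sigma'=\delta\sigma$. These are $M+2$ homogeneous linear conditions in a space of dimension $N-1+M$, so they leave at least $N-3$ dimensions. The direction along the orbit supplies one more multiplier $1$.
\end{proof}

The spectra in \cite{DKTG} are those of the map $E$ from one spike of the network to the next, with the labels shifted by one at each step. Since $P=E^N$, Theorem~\ref{main} says that at least $N-3$ eigenvalues of $DE(\tilde z)$ are $N$-th roots of unity.

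\section{The Remaining Multipliers}

After $N-2$ copies of $1$ are removed, $M+2$ multipliers remain. For $M=0$ they can be computed.

A splay state with non-overlapping step pulses requires $J>1$, since otherwise no neuron could rise through $v=0$. In this case we put
\[
\omega=\sqrt{J-1},\qquad C=\cos\omega T_s,\qquad S=\omega^{-1}\sin\omega T_s .
\]

\begin{proposition}\label{two}
Consider a splay state with $N\ge3$ and $M=0$.
\begin{enumerate}
\item[(i)] For step pulses, both remaining multipliers lie strictly inside the unit circle if $(J-2)S>2C\tanh(T-T_s)$. One of them exceeds $1$ if the opposite strict inequality holds.
\item[(ii)] For $\delta$-pulses, both lie on the unit circle if $J_\delta\ge2\tanh T$. Otherwise one of them exceeds $1$.
\end{enumerate}
\end{proposition}

The proof is in \S A. In \cite[\S5]{DKTG}, a quoted theorem on time reversal is used to place all the multipliers for $\delta$-pulses on the unit circle. Reversibility, however, only pairs each multiplier with its reciprocal, and the restriction in (ii) is needed. An explicit example is given at the end of \S A, in agreement with the unstable branch reported in \cite[Appendix A]{DKTG}.

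\section{Continuous Family of Periodic Solutions}

A family of periodic solutions around the splay state was found numerically in \cite{DKTG}. For smooth sinusoidally coupled ensembles, such families are studied in \cite{RZP}. In the present model the family follows from \eqref{affine}.

\begin{proposition}\label{family}
In the setting of Theorem~\ref{main}, suppose that the $M+2$ remaining multipliers lie strictly inside the unit circle. Then $\tilde z$ is a Lyapunov stable fixed point of $P$. It lies on an $(N-3)$-dimensional manifold of fixed points, and every orbit starting close enough to $\tilde z$ converges to one of them.
\end{proposition}

\begin{proof}
Use the coordinates $w=(x_1,x_2,\sigma)$ and $y_j=(x_j-x_2)/(x_1-x_2)$ for $3\le j\le N-1$. The $y_j$ are the cross ratios of \cite{MMS} with one point at infinity. By \eqref{affine}, $P(y,w)=(y,f_y(w))$, so the remaining multipliers are the eigenvalues of $Df_{\tilde y}(\tilde w)$.

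Choose a norm in which this matrix is a strict contraction. For every sufficiently small closed ball around $\tilde w$, and all $y$ close enough to $\tilde y$, the map $f_y$ sends the ball into itself and contracts it. This gives stability and convergence to a unique fixed point $w(y)$. That point is smooth in $y$ by the implicit function theorem.
\end{proof}

\section{Conclusions}

The $N-2$ unit multipliers of a splay state come from one fact: over a cycle of one neuron, the other potentials can only be rescaled and shifted together. The pulse shape entered the proof only through the smoothness of the return map and the list of state variables. This is why overlapping pulses satisfying \eqref{M} cost nothing extra. For non-overlapping step pulses, Propositions~\ref{two} and~\ref{family} also give an explicit sufficient condition for orbital stability.

We have not located the remaining multipliers when $M\ge1$. Nor have we treated the borderline case in which $T_s$ is a multiple of $T$.

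\appendix
\section{Calculation of the two remaining multipliers}

We prove Proposition~\ref{two}. By \eqref{tangent}, $DP(\tilde x)$ preserves the plane $W$ spanned by $\tilde x$ and $\one$, and it acts as the identity on the quotient by $W$. We show that $E$ preserves $W$ near $\tilde x$. The remaining multipliers are then the $N$-th powers of the eigenvalues of $DE(\tilde x)|_W$.

\paragraph{The map $E$.}
A step pulse and a $\delta$-pulse act on \eqref{lin} by the matrices
\[
K=\begin{pmatrix}C&(J-1)S\\-S&C\end{pmatrix}
\qquad\text{and}\qquad
K=\begin{pmatrix}1&J_\delta\\0&1\end{pmatrix},
\]
respectively, both of determinant $1$. Put
\[
X=K_{12}+K_{21},\qquad Y=K_{11}+K_{22},\qquad \Delta=K_{11}^2-K_{21}^2 ,
\]
and define the following functions of $x_1$:
\[
\binom pq=K\binom{x_1}{1},\qquad c=p^2-q^2,\qquad h=K_{11}p-K_{21}q .
\]
Then $dc/dx_1=2h$ and $dh/dx_1=\Delta$. From $\det K=1$ we get
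\begin{equation}\label{ids}
K_{11}q-K_{21}p=1,\qquad h^2-\Delta c=1,\qquad x_1=K_{22}p-K_{12}q .
\end{equation}

Neuron $1$ fires a time $T_1>0$ after the pulse has ended. At the splay state, $T_1=T-T_s$ for step pulses and $T_1=T$ for $\delta$-pulses. Solving \eqref{lin} with $I=0$ gives $q/p=\tanh T_1$, with $p>q>0$. The flow during this time is a multiple of the matrix $\left(\begin{smallmatrix}p&-q\\-q&p\end{smallmatrix}\right)$. The product of this matrix with $K$ sends $(x_1,1)$ to $(c,0)$ and $(1,0)$ to $(h,-1)$. Hence
\begin{equation}\label{E}
E(x)_j=-h+\frac{c}{x_1-x_{j+1}}\quad(1\le j\le N-2),\qquad E(x)_{N-1}=-h .
\end{equation}

\paragraph{Restriction to the plane.}
Write the points of $W$ as $x=x_1\one+\alpha(\tilde x-\tilde x_1\one)$. By \eqref{E} and $E(\tilde x)=\tilde x$, the image $E(x)$ lies in $W$ and has coordinates
\[
x_1'=-h(x_1)+e\,\alpha',\qquad \alpha'=\frac{c(x_1)}{\alpha\,c(\tilde x_1)},
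\]
where
\[
e=\tilde x_1+h(\tilde x_1)=\frac{c(\tilde x_1)}{\tilde x_1-\tilde x_2}>0 .
\]
Here $\tilde x_1>\tilde x_2$ because neuron $1$ fires first. From now on all quantities are evaluated at the splay state. The Jacobian and its characteristic polynomial are
\[
\begin{pmatrix}2eh/c-\Delta&-e\\ 2h/c&-1\end{pmatrix},
\qquad
\chi(\mu)=\mu^2+\Bigl(1+\Delta-\frac{2eh}{c}\Bigr)\mu+\Delta .
\]
Using \eqref{ids} we find
\[
e=Yp-Xq,\qquad \chi(-1)=\frac{2eh}{c},\qquad
\chi(1)=\frac{2(c-\tilde x_1h-1)}{c}=\frac{2(Xp-Yq)}{c}.
\]
If $X<Y\tanh T_1$, then $\chi(1)<0$, and $\chi$ has a root greater than $1$. This proves the instability statements in (i) and (ii).

\paragraph{Step pulses.}
Here $X=(J-2)S$ and $Y=2C$. The neuron that emits a pulse does not fire again during it, so $0<\omega T_s<\pi$ and $S>0$. Suppose that $Xp>Yq$, that is, $\chi(1)>0$. Since also $Yp>Xq$, we have $Xp^2>Ypq>Xq^2$. This forces $X>0$ and then $Y>0$, so $J>2$ and $C>0$.

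Consequently $h=Cp+Sq>0$, which gives $\chi(-1)>0$. Moreover $C^2<1$ and $S^2<1$, so $|\Delta|=|C^2-S^2|<1$. A monic real quadratic with $\chi(\pm1)>0$ and $|\chi(0)|<1$ has both roots strictly inside the unit circle. This proves (i).

\paragraph{$\delta$-pulses.}
Here $X=J_\delta$, $Y=2$, $\Delta=1$ and $h=p>0$. If $J_\delta\ge2\tanh T$, then $\chi(1)\ge0$ and $\chi(-1)>0$. The roots have product $1$ and sum in $(-2,2]$, so they lie on the unit circle. This proves (ii). \qed

\medskip
For an unstable example with $\delta$-pulses, take $N=3$ and $J_\delta=5/\sqrt8$. By \eqref{E}, $\tilde x=(-2,-3)/\sqrt8$ is a splay state, with $\cosh T=3$. Here $\chi(\mu)=\mu^2-4\mu+1$, so the remaining multipliers are $(2\pm\sqrt3)^3$.

\begin{thebibliography}{9}

\bibitem{CM} R. Cestnik and E. A. Martens, \emph{Integrability of a globally coupled complex Riccati array: quadratic integrate-and-fire neurons, phase oscillators, and all in between}, Phys. Rev. Lett., 132 (2024), 057201.

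\bibitem{DKTG} M. Dipoppa, M. Krupa, A. Torcini, and B. S. Gutkin, \emph{Splay states in finite pulse-coupled networks of excitable neurons}, arXiv:1201.3561 (2012). Section references are to the arXiv version.

\bibitem{Goebel} C. J. Goebel, \emph{Comment on ``Constants of motion for superconductor arrays''}, Physica D, 80 (1995), pp. 18--20.

\bibitem{HKPR} S.-Y. Ha, D. Kim, H. Park, and S. W. Ryoo, \emph{Constants of motion for the finite-dimensional Lohe type models with frustration and applications to emergent dynamics}, Physica D, 416 (2021), 132781.

\bibitem{MMS} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, \emph{Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action}, Chaos, 19 (2009), 043104.

\bibitem{OPT} S. Olmi, A. Politi, and A. Torcini, \emph{Stability of the splay state in networks of pulse-coupled neurons}, J. Math. Neurosci., 2 (2012), 12.

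\bibitem{RZP} R. Ronge, M. A. Zaks, and T. Pereira, \emph{Continua and persistence of periodic orbits in ensembles of oscillators}, arXiv:2302.06331 (2023).

\bibitem{WS} S. Watanabe and S. H. Strogatz, \emph{Constants of motion for superconducting Josephson arrays}, Physica D, 74 (1994), pp. 197--253.

\end{thebibliography}

\end{document}
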